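# Change of Basis and the Variational Free Energy of Stochastic Context Free Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosino, Watanabe and Watanabe derived the coefficient of log n in the variational free energy of a stochastic context free grammar, assuming that the variational estimator is consistent. We remove this assumption and treat all values of the two Dirichlet hyperparameters. Their formula holds, under a minimality condition, when both hyperparameters are at least 1/2. When the hyperparameter of the binary rules is below 1/2, it fails for every positive true grammar with at least two nonterminals, because a change of basis gives a sparser grammar with the same distribution. We derive a corrected closed formula and a corrected phase transition point. When there are at least as many terminals as true nonterminals, this formula is a lower bound for generic true grammars and is exact on an open set of them. When both hyperparameters are at most 1/2, we also express the exact coefficient of every true grammar as a finite minimum.

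## 1 Introduction

A stochastic context free grammar (SCFG) describes strings with nested structure, such as sentences and RNA sequences. Its parse trees are hidden and the model is non-identifiable, so the regular theory behind BIC does not apply. The Bayes free energy of such models is governed by their singularities [12]. In practice it is often replaced by the variational free energy [1, 8], whose asymptotic form shows how the prior affects the selected grammar.

The closest earlier result is the theorem of Hosino, Watanabe and Watanabe [4]; see also the book [9]. It gives a coefficient with two phases. In one, the redundant nonterminals are eliminated. In the other, the coefficient is that of BIC. The theorem assumes consistency of the estimator, and its coefficient does not involve the prior on terminal emissions. For finite mixtures, bounds were obtained in [11]. Wang and Yang [13] proved matching bounds, and Pham, Le and Ho [10] obtained limit laws for the estimator.

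An SCFG has a continuous symmetry even when no nonterminal is redundant. Hsu, Kakade and Liang [5] detected the resulting non-identifiability numerically. The symmetry is the change of basis known for hidden Markov models [6] and used in spectral learning of grammars [3]. The relation between changes of basis and zero entries is also familiar from nonnegative matrix factorization [7].

This paper determines the effect of that symmetry on the variational free energy. Under a sparse prior, both phases of [4] change, and so does the transition point.

## 2 SCFG

We use the model of [4]. There are $K$ nonterminals and $M\ge2$ terminals, the start symbol is $1$, and strings have a fixed length $L\ge2$. The binary rule $i\to jl$ has probability $a^i_{jl}$, and the emission rule $i\to x$ has probability $b_{ix}$. Thus $\theta=(a,b)$ consists of stochastic matrices of sizes $K\times K^2$ and $K\times M$. A *row* is one of their $2K$ rows, or the corresponding set of rules.

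Let $\mathcal T$ be the set of ordered binary trees with $L$ leaves. A *parse* $y$ is such a tree with a nonterminal at every node, the symbol $1$ at the root, and a terminal emitted at every leaf. If $y$ uses rule $r$ exactly $c_r(y)$ times, then
$$P_\theta(y)=\frac1{|\mathcal T|}\prod_r\theta_r^{c_r(y)},\qquad p_\theta(x)=\sum_{y\text{ yields }x}P_\theta(y).\tag{1}$$
The normalizing factor, omitted in [4], cancels from the free energy studied below.

Define matrices $T_\tau(a,b)$ by $T_\tau=b$ for a single leaf and $T_\tau=a(T_{\tau'}\otimes T_{\tau''})$ for a tree with subtrees $\tau',\tau''$. Then $p_\theta$ is the average of $\mathbf e_1T_\tau$ over $\mathcal T$, where $\mathbf e_i$ denotes a unit row vector. Induction on $\tau$ gives two forms of the change of basis. In both, $G,W,H$ are real matrices with row sums one.

**(B1)** If $a(G\otimes G)=Ga^*$, then $T_\tau(a,Gb^*)=GT_\tau(a^*,b^*)$. The string distribution is unchanged if the first row of $G$ is $\mathbf e_1$.

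**(B2)** If $WH=\mathrm{Id}$, $Wb=b^*$ and $a=Ha^*(W\otimes W)$, then $WT_\tau(a,b)=T_\tau(a^*,b^*)$. Hence $T_\tau(a,b)=HT_\tau(a^*,b^*)$ for trees with at least two leaves. The string distribution is unchanged if the row of $H$ belonging to the start symbol is $\mathbf e_1$.

## 3 Bayesian Learning and Variational Approximation

### 3.1 Bayesian Learning

Let $X^n=(X_1,\dots,X_n)$ be independent samples from $p_0$, and let $\varphi$ be the prior. The expected normalized Bayes free energy is
$$F(n)=-\mathbb E\log\int\prod_{s=1}^n\frac{p_\theta(X_s)}{p_0(X_s)}\,\varphi(\theta)\,d\theta .$$

### 3.2 Variational Bayes

Let $q$ range over distributions of parses $Y^n$ of the sample, and let $\rho$ range over densities of $\theta$. Put
$$\Phi_n=\min_{q,\rho}\ \mathbb E_{q\rho}\log\frac{q(Y^n)\rho(\theta)}{\varphi(\theta)\prod_sP_\theta(Y_s)}+\sum_s\log p_0(X_s),\qquad \overline F_v(n)=\mathbb E\,\Phi_n .$$
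We write $N_r=\sum_s\mathbb E_q c_r(Y_s)$ for the expected count of rule $r$, and $N_\sigma=\sum_{r\in\sigma}N_r$ for a set $\sigma$ of rules. The estimator $\hat\theta$ is obtained by normalizing the counts of an optimal $q$ within each row. Empty rows are taken to be uniform.

## 4 Main Result

We assume the following.

**(A1)** The distribution $p_0$ is generated by a grammar $\theta^*=(a^*,b^*)$ with $k=K_0$ nonterminals.

**(A2)** The learner is (1), with $K\ge k$.

**(A3)** Under the prior, the rows are independent and symmetric Dirichlet. The hyperparameter is $\phi>0$ for $a$ and $\xi>0$ for $b$.

We call $\theta^*$ *positive* if all its entries are positive. This is the case treated in [4], where every true rule has a count of order $n$. *Generic* means positive and outside a proper algebraic subset that depends only on $k,K,M,L$. A *representation* is a learner parameter $\theta$ with $p_\theta=p_0$.

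The coefficient in [4] is $\min(\lambda_0,\lambda_1)$, where
$$\lambda_0=\frac{k(k^2+M-2)}2+k(K^2-k^2)\phi,\qquad \lambda_1=\frac{K(K^2+M-2)}2 .$$
With $z_+=\max(z,0)$ and $\eta=(\frac12-\xi)_+$, define
$$\begin{aligned}\lambda_-&=\lambda_0-\left(\tfrac12-\min(\phi,\xi)\right)_+(k-1)^2,\\ \lambda_+&=\lambda_1-\eta\,\{K(M-1)-k(M-K)_+\}.\end{aligned}\tag{2}$$
Let $\bar\lambda=\lambda_-$ if $K=k$, and $\bar\lambda=\min(\lambda_-,\lambda_+)$ if $K>k$. In the latter case the minimum passes from $\lambda_-$ to $\lambda_+$ at
$$\phi_c=\frac12+\frac{K^2+M-2}{2k(K+k)}-\eta\,\frac{K(M-1)-k(M-K)_+-(k-1)^2}{k(K^2-k^2)}>\frac12 .$$

**Theorem 1.** *Assume (A1)–(A3), that $\theta^*$ is positive, and that $L\ge k+3$.*

*(i) Suppose that every representation has at least $k$ nonterminals that label leaves with positive probability. Then for $\phi,\xi\ge\frac12$,*
$$\overline F_v(n)=\bar\lambda\log n+O(1).\tag{3}$$
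*This minimality condition is necessary for (3) at $\phi=\xi=\frac12$.*

*In the remaining parts let $M\ge k$.*

*(ii) For generic $\theta^*$ and all $\phi,\xi>0$, we have $\overline F_v(n)\ge\bar\lambda\log n-O(1)$.*

*(iii) There is a nonempty open set of true grammars for which (3) holds for all $\phi,\xi>0$.*

*(iv) Equation (3) holds for every generic $\theta^*$ in each of these cases: $\phi,\xi\ge\frac12$; or $k=2$ and $\phi\le\min(\xi,\frac12)$; or $K\ge kM$ and $\phi\ge\phi_c$.*

The second theorem describes the dependence on the true grammar. For a set $S$ of rules, let $I$ be the set of nonterminals with a binary rule in $S$, and $J$ the set of those with an emission rule in $S$. Put $m=|I|$ and $e=|J|$. Define $f_a,f_b$ by saying that $S$ contains $m+f_a$ binary rules and $e+f_b$ emission rules. The *cost* of $S$ is
$$\Lambda(S)=\phi m(K^2-1)+(\tfrac12-\phi)f_a+\xi e(M-1)+(\tfrac12-\xi)f_b .\tag{4}$$
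Equivalently, a row with $d$ entries and hyperparameter $\alpha$, of which $s\ge1$ lie in $S$, contributes
$$(d\alpha-\tfrac12)-(\alpha-\tfrac12)s=\tfrac{s-1}2+\alpha(d-s).\tag{5}$$
So $\Lambda$ is nonnegative and is nondecreasing in $\phi$ and in $\xi$. Let $S_t(\theta)$ be the set of rules that occur in some parse with $P_\theta(y)>t$, and let $S(\theta)=S_0(\theta)$.

**Theorem 2.** *Assume (A1)–(A3).*

*(i) If $\phi,\xi\le\frac12$, then for every true grammar, with or without zero entries,*
$$\overline F_v(n)=\Big(\min_{p_\theta=p_0}\Lambda(S(\theta))\Big)\log n+O(1).$$

*(ii) If $k\ge2$ and $\phi<\frac12$, then for every positive true grammar and every $\xi$,*
$$\overline F_v(n)\le\left\{\lambda_0-(\tfrac12-\phi)\lceil k/2\rceil\right\}\log n+O(1).$$

*(iii) Let $K=k=M\ge3$, $L\ge k+3$ and $\xi<\phi\le\frac12$. On a nonempty open set of true grammars, the coefficient in (i) is strictly larger than $\bar\lambda$.*

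Theorem 1 identifies $\bar\lambda$ as the smallest generic coefficient. Together with Theorem 2(iii), it shows that no formula in $k,K,M,L,\phi,\xi$ alone gives the coefficient for all generic grammars and all priors.

### 4.1 Reduction to Sets of Rules

Let $\hat p$ be the empirical distribution and put $R_n=n\,\mathrm{KL}(\hat p\|p_0)$. Bounding KL by the chi-square divergence gives $\mathbb ER_n\le M^L$. The first lemma starts from the Stirling expansion used in [4, 11].

**Lemma 1.** *We always have $|\Phi_n|=O(n)$. For each $\delta>0$, outside an event of exponentially small probability, $\|p_{\hat\theta}-p_0\|\le\delta$ and*
$$\Phi_n\le\Lambda(S(\theta))\log n+O(1)\quad\text{for each fixed representation }\theta,\tag{6}$$
$$\Phi_n\ge\int_{1/n}^1\Lambda(S_t(\hat\theta))\frac{dt}t+\frac\Delta2-R_n-O(1).\tag{7}$$
*Here $\Delta\ge0$ is defined in the proof, and the constants do not depend on the sample.*

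*Proof.* For fixed $q$, minimization over $\rho$ turns the first term of $\Phi_n$ into
$$-\mathrm{Ent}(q)+n\log|\mathcal T|-\log\int\prod_r\theta_r^{N_r}\varphi(\theta)\,d\theta .$$
Let $\mu$ be the average of the $n$ marginals of $q$. It is a distribution on parses whose string marginal is $\hat p$, and it determines the counts. Subadditivity and concavity of entropy give $\mathrm{Ent}(q)\le n\{\mathrm{Ent}(\mu)-\mathrm{Ent}(\hat p)\}$, with equality for $q=\prod_s\mu(\cdot\mid X_s)$. We may therefore minimize over the compact set of such $\mu$.

Uniformly for $z\ge0$,
$$\log\Gamma(z+\alpha)=z\log z-z+(\alpha-\tfrac12)\log(1+z)+O(1).$$
Consequently the objective at $\mu$ equals $\Delta(\mu)+\Pi(\mu)-R_n+O(1)$, where
$$\Delta(\mu)=n\min_\theta\mathrm{KL}(\mu\|P_\theta),$$
$$\Pi(\mu)=\sum_{\text{rows }\sigma}\Big\{(|\sigma|\alpha_\sigma-\tfrac12)\log(1+N_\sigma)-(\alpha_\sigma-\tfrac12)\sum_{r\in\sigma}\log(1+N_r)\Big\},$$
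and $\alpha_\sigma$ is the hyperparameter of the row. The normalized counts attain the minimum in $\Delta(\mu)$, and $|\Pi|=O(\log n)$.

For a representation $\theta$, take $\mu(y)=\hat p(x)P_\theta(y\mid x)$, where $x$ is the yield of $y$. Then $\Delta(\mu)\le R_n=O(n)$, which proves the first assertion. If $\hat p\ge p_0/2$, the counts have order $n$ on $S(\theta)$ and vanish elsewhere. This gives (6).

Now let $\mu$ be optimal and put $\Delta=\Delta(\mu)$. Comparison with the preceding choice gives
$$n\,\mathrm{KL}(\hat p\|p_{\hat\theta})\le\Delta\le R_n+O(\log n).$$
Thus $\|p_{\hat\theta}-p_0\|\le\delta$ for large $n$ whenever $\hat p$ lies in a small fixed neighborhood of $p_0$. This fails only with exponentially small probability.

The Hellinger bound for KL gives $|\sqrt{n\mu(y)}-\sqrt{nP_{\hat\theta}(y)}|\le\sqrt\Delta$ for every $y$. For a set $\sigma$ of rules, let $w_\sigma$ be the largest value of $P_{\hat\theta}(y)$ among parses using a rule of $\sigma$, or zero if there is none. There are finitely many parses, so
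$$|\log(1+N_\sigma)-\log(1+nw_\sigma)|\le\log(1+\Delta)+O(1).\tag{8}$$
Moreover,
$$\log(1+nw_\sigma)=\int_{1/n}^1\mathbf 1\{\sigma\cap S_t(\hat\theta)\ne\emptyset\}\frac{dt}t+O(1).$$
Substitute these into $\Pi$ and use (5). Any fixed multiple of $\log(1+\Delta)$ is at most $\Delta/2+O(1)$, and (7) follows. □

Call $S$ *admissible* if it contains $S(\theta)$ for some representation $\theta$ and has the following two properties.

**(C1)** Both children of every binary rule in $S$ belong to $J$, and $1\in I\subset J\cup\{1\}$.

**(C2)** Either $J\subset I$, or there are $L-2$ members of $I$ whose binary rules in $S$ have all their children in $I$.

**Lemma 2.** *There are $\delta,C>0$ such that, whenever $\|p_\theta-p_0\|\le\delta$, the set $S_t(\theta)$ is admissible for all $t\in(0,1)$ outside a set of $dt/t$-measure at most $C$. If $\theta$ is a representation, $S(\theta)$ is admissible.*

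*Proof.* For small $\delta$ and all $t\le\delta$, the set $S_t(\theta)$ contains $S(\theta')$ for some representation $\theta'$. Otherwise, take counterexamples with $\delta\to0$ and pass to a convergent subsequence. Its limit $\theta'$ is a representation, and every parse of positive probability under $\theta'$ eventually has probability above $t$. This is a contradiction.

A *path* starts at symbol $1$ and repeatedly chooses a binary rule and one of its children. Its weight is the product of the rule probabilities. Put $\kappa=|\mathcal T|^{-1}K^{-2L}M^{-L}$. By using most probable rules at all remaining nodes, a path of weight $w$ and length $d$ can be completed to a parse of probability at least $\kappa w$. Its end can be made a leaf if $1\le d\le L-1$, and an internal node if $d\le L-2$.

Each rule belongs to $S_{\kappa t}\setminus S_t$ only for a set of $t$ of measure at most $\log(1/\kappa)$. So it suffices to prove (C1) and (C2) when $S_t=S_{\kappa t}\ne\emptyset$, which includes $t=0$.

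The completion above puts every child of a rule of $S_t$ in $J$. Every member of $I$ other than $1$ is such a child. This proves (C1).

Suppose $j\in J\setminus I$. Choose a path to $j$ of largest weight and without repeated symbols; deleting loops shows that one exists. Its weight exceeds $t$. Its length is at least $L-1$, since $j\notin I$. Its first $L-2$ symbols are distinct members of $I$, and each is reached by a prefix that has largest weight among paths to that symbol. Appending a binary rule of $S_t$ to such a prefix therefore gives a path of weight above $t$ and length at most $L-2$. Both children of the rule then belong to $I$. □

Taking expectations in Lemma 1, we obtain
$$\min_{S\text{ admissible}}\Lambda(S)\,\log n-O(1)\ \le\ \overline F_v(n)\ \le\ \min_{p_\theta=p_0}\Lambda(S(\theta))\,\log n+O(1).\tag{9}$$

### 4.2 Lower Bound

Put
$$D=k(k^2+M-2)-(k-1)^2=k(k^2-1)+k(M-k)+k-1 .$$

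**Lemma 3.** *Let $M\ge k$ and $L\ge4$. For generic $\theta^*$, every admissible set satisfies*
$$e\ge k,\qquad f_a+f_b\ge D,\qquad f_b\ge k(M-e).\tag{10}$$

*Proof.* We first show that the polynomial map $\theta^*\mapsto p_0$ has generic Jacobian rank at least $D$. For this purpose, allow real entries with row sums one, and replace $\mathbf e_1$ by a root distribution $u$. Where $u_1\ne0$, the enlarged map factors smoothly through the original one: apply (B1) with the matrix whose rows are $u,\mathbf e_2,\dots,\mathbf e_k$. It is thus enough to find rank $D$ at one such point.

Take $u$ uniform, $a^i_{ii}=1$ and $b=(\mathrm{Id}\mid0)$. The distribution is then uniform on the constant strings $i^L$, $i\le k$. Consider the following $D$ directions:

- moving mass from $b_{ii}$ to $b_{ix}$, for $x>k$;
- moving mass from $i\to ii$ to $i\to jl$, for $(j,l)\ne(i,i)$;
- the $k-1$ directions of $u$.

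Suppose a linear combination of their derivatives vanishes. The string $x\,i^{L-1}$ shows that each coefficient of the first kind is zero.

On nonconstant strings, the derivative for $i\to jl$ is $1/k$ times the expected number of internal nodes of a uniform tree that produce the string as follows: write $j$ under the left child, $l$ under the right child, and $i$ elsewhere. A nonconstant string beginning and ending with $i$ can arise only from a rule with left side $i$.

For distinct $i,j,l$, the string $ijl\,i^{L-3}$ isolates the rule $i\to jl$. Next, fix $j\ne i$ and let $c,c'$ be the coefficients of $i\to ij$ and $i\to ji$. Leaf 2 is a right child exactly when leaves 1 and 2 are siblings. The probability of this is a ratio of consecutive Catalan numbers, $\pi=L/(4L-6)$. The strings with a single $j$, at position $2$ or at position $L-1$, give
$$\pi c+(1-\pi)c'=0,\qquad(1-\pi)c+\pi c'=0.$$
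Since $\pi\ne\frac12$, we get $c=c'=0$. The string $ijj\,i^{L-3}$ now eliminates $i\to jj$. Finally, the constant strings eliminate the directions of $u$. This proves the rank bound.

We use two standard facts [2]. A polynomial map does not increase the dimension of a semialgebraic set, and a semialgebraic set with empty interior lies in a proper algebraic subset. With the rank bound, they imply that a generic $p_0$ avoids any fixed semialgebraic set of dimension below $D$. The set $\{p_\theta:S(\theta)=S\}$ has dimension at most $f_a+f_b$, and there are finitely many $S$. So $f_a+f_b\ge D$ for every representation.

Consider next the vectors $p_0(\,\cdot\,,x_2,\dots,x_L)\in\mathbb R^M$. They span a space of dimension $k$ at the point used above, so generically they span the row space of $b^*$. For any representation, they lie in the span of the emission rows $b_J$ indexed by $J$. Hence $e\ge k$, and $b^*=Wb_J$ for a real $k\times e$ matrix $W$ with row sums one. For given $S$, such products form a set of dimension at most $k(e-1)+f_b$. Genericity of $b^*$ forces $k(e-1)+f_b\ge k(M-1)$.

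This proves (10) for representations. The quantities $e,f_a,f_b$ are nondecreasing under inclusion, so (10) holds for all admissible sets. □

**Lemma 4.** *Under the hypotheses of Theorem 1(i) or 1(ii), every admissible $S$ has $\Lambda(S)\ge\bar\lambda$. If $K>k$, equality requires $I=J$ and $m=k$ when $\phi<\phi_c$, and it requires $e=K$ when $\phi>\phi_c$.*

*Proof.* We have $e\ge k$ under either hypothesis. The other inequalities of (10) will be needed only when a hyperparameter is below $\frac12$.

*Case 1: $m\le k$.* Since $L-2>k$, (C2) gives $I=J$ and $m=k$. Thus $S$ is obtained from the full rule set on $k$ symbols by deleting $z_a$ binary rules and $z_b$ emission rules, and
$$\Lambda(S)=\lambda_0-(\tfrac12-\phi)z_a-(\tfrac12-\xi)z_b.\tag{11}$$
If $\phi,\xi\ge\frac12$, this is at least $\lambda_0=\lambda_-$. Otherwise (10) gives $z_a+z_b\le(k-1)^2$, and again $\Lambda(S)\ge\lambda_-$.

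In the remaining cases $K\ge m>k$. Put
$$f^*=k(M-k)+k-1,\qquad Q=f^*-k(M-K)=k(K-k)+k-1<K^2-1.$$

*Case 2: $m>k$ and $\phi<\frac12$.* Replacing $\xi$ by $\min(\xi,\phi)$ leaves $\lambda_-$ unchanged and does not increase $\Lambda$. So assume $\xi\le\phi$. We have
$$\Lambda(S)=\phi m(K^2-1)+\xi e(M-1)+(\tfrac12-\phi)(f_a+f_b)+(\phi-\xi)f_b .$$
The same expression equals $\lambda_-$ at $m=e=k$, $f_a+f_b=D$, $f_b=f^*$. By (10), $f_b\ge f^*-Q$, and so
$$\Lambda(S)-\lambda_-\ge\phi(K^2-1)-(\phi-\xi)Q>0.$$

*Case 3: $m>k$ and $\phi\ge\frac12$.* We may similarly assume $\xi\le\frac12$. Put
$$\psi=\phi-\tfrac12,\qquad A=\tfrac{K^2-1}2,\qquad B=A+\xi(M-1),\qquad E=\eta k(M-K)_+ .$$
Let $Z$ be the number of binary rules outside $S$ whose left side is in $I$. Then
$$\Lambda(S)\ge mA+\psi Z+\xi e(M-1)+E,$$
$$\lambda_+=KB+E,\qquad\lambda_-\le kB+\psi k(K^2-k^2)+E+Q/2 .$$
Since $B\ge A>Q/2$, the last line also confirms that $\phi_c>\frac12$.

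If $J\subset I$, then $Z\ge(k+1)(K^2-e^2)$ by (C1). For $e=k$ this gives $\Lambda(S)-\lambda_-\ge A-Q/2>0$. For $e=K$ we get $\Lambda(S)\ge\lambda_+$.

In every other situation there is an integer $h$ with
$$k<h<K,\qquad m,e\ge h,\qquad Z\ge(k+1)(K^2-h^2).$$
If $J\subset I$, take $h=e$. Otherwise take $h=m$ and use (C1), (C2) and $L-2\ge k+1$. Therefore
$$\Lambda(S)\ge hB+\psi(k+1)(K^2-h^2)+E.$$

We claim that $\Lambda(S)>\bar\lambda$. Suppose $\Lambda(S)\le\lambda_+$. Then $\psi\le\psi_1=B/\{(k+1)(K+h)\}$. Also $\Lambda(S)-\lambda_-\ge g(\psi)-Q/2$, where
$$g(\psi)=(h-k)B+\psi\{(k+1)(K^2-h^2)-k(K^2-k^2)\}.$$
We have $g(0)\ge A>Q/2$. Using $h\ge k+1$ and $K\ge k+2$,
$$\begin{aligned}g(\psi_1)&=(K-k)B\Big\{1-\frac{k(K+k)}{(k+1)(K+h)}\Big\}\\ &\ge\frac{K-k}2\cdot\frac{K-1}{k+1}\cdot\frac{(K+1)(K+2k+1)}{K+k+1}\\ &\ge\frac{K-k}2\Big(K+1+\frac k2\Big)>\frac Q2 .\end{aligned}$$
Since $g$ is affine, $\Lambda(S)>\lambda_-$, which proves the claim. The conditions for equality can be read off from the three cases. □

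### 4.3 Upper Bound

A grammar on $k$ symbols becomes a learner parameter when we add unreachable symbols. The cost of a representation is at most the sum of (5) over the rows of its reachable symbols, where $s$ counts positive entries.

**Lemma 5.** *Let $\theta^*$ be positive. It has a representation with all entries of $a$ and $b$ positive. If $K\ge kM$, it also has one with $a$ positive in which every symbol emits a single terminal. If $k\ge2$, it has one on $k$ symbols with $b$ positive and at least $\lceil k/2\rceil$ zeros in $a$.*

*Proof.* For the first assertion, assign a true symbol $i$ to each learner symbol, using every $i$ and assigning $1$ to the start symbol. Let $H$ have the corresponding rows $\mathbf e_i$, let row $i$ of $W$ be uniform on the copies of $i$, and put $b=Hb^*$. Then apply (B2).

For the second, assign pairs $(i,x)$ instead, using every pair. A copy of $(i,x)$ emits $x$, and row $i$ of $W$ divides the mass $b^*_{ix}$ among these copies. Again (B2) applies.

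For the third, consider all pairs $(G,a)$ of stochastic matrices on $k$ symbols such that $G$ has first row $\mathbf e_1$ and $a(G\otimes G)=Ga^*$. They form a nonempty compact set. By (B1), each gives a representation with $b=Gb^*>0$. Choose a pair minimizing $|\det G|$.

If $G$ is singular, take $w\ne0$ with $wG=0$. The entries of $w$ sum to zero. Adding a suitable multiple of $w\otimes w$ to each row of $a$ preserves the constraints and produces a zero in every row.

Suppose $G$ is nonsingular, and let $j$ be a symbol for which some $i\notin\{1,j\}$ exists. Assume that all rules having $j$ as a child are positive. Let $H$ be the identity matrix with row $i$ replaced by $(1-t)\mathbf e_i+t\mathbf e_j$. Only column $j$ of $H^{-1}$ has a negative entry, so $a'=Ha(H^{-1}\otimes H^{-1})$ is nonnegative for small $t>0$. The pair $(HG,a')$ contradicts minimality, since $\det H=1-t$. Hence $j$ is a child in some rule of probability zero. This applies to every $j$ when $k\ge3$, and to $j=1$ when $k=2$. □

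**Lemma 6.** *Let $M\ge k$. There is a nonempty open set of positive grammars, each of which has all of the following representations:*

*(a) one on $k$ symbols with $b$ positive and $(k-1)^2$ zeros in $a$;*

*(b) one on $k$ symbols with $a$ positive and $(k-1)^2$ zeros in $b$;*

*(c) if $K>k$, one on $K$ symbols with $a$ positive and $f_b=k(M-K)_+$.*

*Proof.* (a) We may assume $k\ge2$. Regard the binary row of the start symbol as a $k\times k$ matrix with total sum one. Let $U$ range over such matrices that vanish on the $(k-1)^2$ positions
$$\{(j,l):j<k,\ l\ne j+1\}.$$
Let $G$ range over matrices with row sums one and first row $\mathbf e_1$. Then $(U,G)\mapsto G^{\top}UG$ is a map between affine spaces of dimension $k^2-1$.

Let $U_0$ have the entries $1/(k-1)$ at the positions $(j,j+1)$ and zeros elsewhere. The differential at $(U_0,\mathrm{Id})$ sends $(\dot U,V)$ to $\dot U+V^{\top}U_0+U_0V$. If this vanishes, the prescribed zero positions give
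$$V_{pq}=-V_{q-1,p-1}\qquad(p\ge2,\ q\ne p),$$
where rows $0$ and $1$ of $V$ are zero. Induction on $p+q$ shows that all off-diagonal entries vanish. The row sums of $V$ are zero, so $V=0$ and then $\dot U=0$. The map is therefore a local diffeomorphism.

Restrict it to nearby pairs in which the other entries of $U$, and rows $2,\dots,k$ of $G$, are positive. The image is a nonempty open set of matrices, and these are positive because $U_{kk}G_{kj}G_{kl}>0$. Choose the first row of $a^*$ in this image and its other rows close to uniform. Then $a=Ga^*(G^{-1}\otimes G^{-1})$ has first row $U$, and its other rows are positive. Also $Gb^*>0$ for every positive $b^*$.

We obtain an open set $\mathcal A$ of matrices $a^*$. We shrink it so that their entries are bounded away from zero.

(b) Let $\beta$ be the block formed by the first $k$ columns of $b^*$. Let $\mathcal B$ be the set of positive $b^*$, sufficiently close to $(\mathrm{Id}\mid0)$, for which the last $M-k$ columns of $\beta^{-1}b^*$ are positive. This set is open. It contains the mixture of $(\mathrm{Id}\mid0)$ with a small amount of the uniform matrix.

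Let $G$ have first row $\mathbf e_1$, and let its other rows be those of $\beta^{-1}$, normalized to sum to one. Then $Gb^*$ is stochastic with exactly $(k-1)^2$ zeros. Since $G$ is close to the identity, (B1) gives a positive $a$ for every $a^*\in\mathcal A$.

(c) Set columns $k+1,\dots,\min(K,M)$ of $\beta^{-1}b^*$ to zero, and let $\Sigma$ be the diagonal matrix of the resulting row sums. Use the normalized rows as the emission rows of $k$ *main* symbols. For each deleted column $x$, add one symbol that emits only $x$. Then $b^*=Wb$, where $W$ consists of $\beta\Sigma$ followed by the corresponding columns of $b^*$. If $K>M$, add $K-M$ copies of the first main symbol, and transfer to each a small fraction of that symbol's column of $W$.

Now $f_b=k(M-K)_+$. The matrix $W=(W_0\mid W_1)$ is positive and close to $(\mathrm{Id}\mid0)$. Let every non-main row of $H$ be $\mathbf e_1$, and let its main block be
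$$W_0^{-1}(\mathrm{Id}-W_1\mathbf 1\mathbf e_1),$$
where $\mathbf 1$ is a column of ones. Then $WH=\mathrm{Id}$, the row sums of $H$ are one, and its rows are close to unit vectors. Hence $Ha^*(W\otimes W)>0$. Choose a non-main symbol as the start symbol and apply (B2).

The required open set is $\mathcal A\times\mathcal B$. □

### 4.4 Proofs of the Theorems

*Proof of Theorem 1.* The lower bounds in (i) and (ii) follow from (9) and Lemma 4.

The true grammar has cost $\lambda_0$, and the first representation in Lemma 5 has cost $\lambda_1$. This proves (3) in (i). If minimality fails, some representation has $e<k$, and hence $m\le k$ by (C1). At $\phi=\xi=\frac12$ its cost is $\{m(K^2-1)+e(M-1)\}/2<\lambda_0=\bar\lambda$. This proves necessity.

Representations (a) and (b) of Lemma 6 give the upper bounds $\lambda_0-(\frac12-\phi)(k-1)^2$ and $\lambda_0-(\frac12-\xi)(k-1)^2$. The minimum of these and $\lambda_0$ is $\lambda_-$. Representation (c) gives $\lambda_+$ when $\xi\le\frac12$, and $\lambda_+=\lambda_1$ otherwise. Removing the nongeneric points from the open set proves (iii).

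The first case of (iv) follows from (i) and Lemma 3. The other two follow from (ii), the bounds $\lambda_0,\lambda_1$, and the third and second representations of Lemma 5, respectively. □

*Proof of Theorem 2.* For $\phi,\xi\le\frac12$, the cost (4) is nondecreasing under inclusion, so the two minima in (9) agree. This proves (i). Part (ii) follows from (9) and Lemma 5.

For (iii), suppose that $\theta^*$ is generic and has coefficient $\bar\lambda$. By (11) and $z_a+z_b\le(k-1)^2$, some representation has $z_b=(k-1)^2$. Its matrix $b$ is invertible, by the proof of Lemma 3. By (B1), its distribution is a polynomial function of $b^{-1}a(b\otimes b)$ and the first row of $b$. If that row contains a zero, these data have at most $k(k^2-1)+k-2=D-1$ free parameters. After removing a further proper algebraic subset of true grammars, the first row of $b$ must therefore be positive. All its other rows are then unit vectors.

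Let $\mathcal P$ be the compact set of distributions generated by grammars whose emission rows $2,\dots,k$ are unit vectors. Positive grammars are dense, so it suffices to find one grammar on $k$ symbols, possibly with zeros, whose distribution lies outside $\mathcal P$.

Take $1\to22$ and $1\to33$ with probability $\frac12$ each, together with $2\to22$ and $3\to33$. Symbol 2 emits one terminal, which we call red. Symbol 3 emits the other $k-1$ terminals, which we call blue, uniformly. Every string has a single color, and all terminals occur.

Suppose a grammar defining $\mathcal P$ has this distribution, and consider only its parses of positive probability. We claim that the root rule $1\to jl$ determines the color. Given the number $s$ of leaves in the left subtree, the two subtrees can be chosen independently, so the color $c_s$ depends only on $s$. For all $s\ge2$ we can make leaf 1 the left child of $j$, with the same rule and the same terminal. Hence $c_2=\dots=c_{L-1}$. Symmetrically, $c_1=\dots=c_{L-2}$. This proves the claim.

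Symbols $2,\dots,k$ emit at most $k-1$ terminals in total, so symbol 1 must label a leaf. Thus there is a path of positive weight from 1 back to 1, of length between $1$ and $k$. Follow it by a root rule $1\to jl$ whose color differs from that of the first rule of the path. Since $k+1\le L-1$, we can make $j$ a leaf, so $j$ emits only the first color. But $j$ can also be a leaf directly below the root, so it emits only the second color. This is a contradiction. □

**Corollary 1.** *(i) Let $K>k$, and assume one of the cases in which Theorem 1 gives (3). If $\phi<\phi_c$, the $K-k$ least used nonterminals have total expected count $O_p(1)$. If $\phi>\phi_c$, the expected count $N_i$ of every nonterminal satisfies $n/N_i=O_p(1)$.*

*(ii) Let $\theta^*$ be positive, $k\ge2$, $L\ge3$ and $\phi<\frac12$. Then $p_{\hat\theta}\to p_0$ in probability. Nevertheless, with probability tending to one, the rows of $\hat\theta$ for the $k$ true symbols stay a fixed distance from $\theta^*$, under every relabelling of the non-start symbols.*

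*Proof.* (i) By (6) and (7), with probability tending to one,
$$\int_{1/n}^1\{\Lambda(S_t(\hat\theta))-\bar\lambda\}\frac{dt}t+\frac\Delta2\le R_n+O(1)=O_p(1).$$
There are finitely many rule sets. By Lemmas 2 and 4, $\Delta=O_p(1)$, and $S_t(\hat\theta)$ is an admissible minimizer of $\Lambda$ for all $t\in(1/n,1)$ outside a set of measure $O_p(1)$.

Let $w_i$ be $w_\sigma$ for the set $\sigma$ of all rules of symbol $i$. If $\phi<\phi_c$, minimizers involve only $k$ symbols, so the $(k+1)$-th largest $w_i$ is $O_p(1/n)$. If $\phi>\phi_c$, they involve all symbols, so $1/w_i=O_p(1)$ for every $i$. Now apply (8).

(ii) The convergence is part of Lemma 1. If the true rows of $\hat\theta$ are close enough to $\theta^*$, then $S_t(\hat\theta)$ contains every true rule for all $t$ below a fixed constant. By (5) and $\phi<\frac12$, any such set costs at least $\lambda_0$. Then (7) and (6), applied to the third representation of Lemma 5, force $R_n\ge(\frac12-\phi)\log n-O(1)$. The probability of this tends to zero. □

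## 5 Discussion

First, the consistency assumption of [4] does not justify its formula for $k\ge2$ and $\phi<\frac12$. By Corollary 1, consistency of the parameter fails there. Consistency of the distribution holds, but the coefficient is smaller than $\lambda_0$. The figure in [4] uses $k=2$, $M=10$ and $\phi=0.1$. For generic true grammars, $L\ge5$ and $\xi\ge0.1$, the exact coefficient in that example is $\lambda_0-0.4$. On the open set of Theorem 1(iii), the correction grows quadratically in $k$.

Second, the emission prior affects the elimination of nonterminals. When $\xi<\frac12$, redundant symbols can specialize to single terminals, which makes them cheaper to keep. For $k=2$, $K=4$ and $M=10$, the formula of [4] gives a transition at $\phi=1.5$ and an upper phase coefficient of $48$. With $\xi=0.1$, formula (2) gives $\phi_c\approx1.12$ and $\lambda_+=38.4$.

Third, we compare with Bayesian learning. Let $\theta^*$ be generic and $M\ge k$. By (B1), the $k$-symbol representations contain a manifold of codimension $D$ through $\theta^*$. Take the parameters whose renormalized true block is within $n^{-1/2}$ of a compact piece of this manifold, and whose true rows give mass at most $n^{-1/2}$ to rules with redundant children. They satisfy $\mathrm{KL}(p_0\|p_\theta)=O(1/n)$, and their prior mass is at least a constant times $n^{-\{D+\phi k(K^2-k^2)\}/2}$. Jensen's inequality gives $F(n)\le-\log\int e^{-n\mathrm{KL}(p_0\|p_\theta)}\varphi\,d\theta$, as in [12]. Hence, when $\bar\lambda=\lambda_-$ and $L\ge k+3$, Theorem 1(ii) implies
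$$\overline F_v(n)-F(n)\ge\Big\{\min(\phi,\xi,\tfrac12)(k-1)^2+\tfrac12\phi k(K^2-k^2)\Big\}\log n-O(1).$$
For $k\ge2$, the approximation error therefore diverges even when $K=k$.

Some cases remain open. The generic lower bound for sparse priors requires $M\ge k$. When one hyperparameter is below $\frac12$ and the other is above it, we have only bounds for true grammars outside the cases listed in Theorem 1. We also do not know whether (3) holds for every generic grammar when $k\ge3$, $\phi<\frac12$ and $\phi\le\xi$.

## 6 Conclusion

We analyzed the variational free energy of an SCFG without assuming consistency. The earlier coefficient holds for positive minimal grammars when both hyperparameters are at least $\frac12$. Below that value, variational Bayes can exploit changes of basis to remove true rules. Formula (2) gives the resulting sharp generic lower bound for all hyperparameters, and it is the exact coefficient on an open set of true grammars.
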